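\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathcal B}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title[Expected Complexity of Four Operator Splitting]{The Expected Complexity
of Four Operator Splitting with a Gaussian Right-Hand Side in $\R^d$}
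\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 65K15, 90C25, 68Q25, 52A39.}

\begin{document}

\begin{abstract}
We bound the expected number of iterations of the four operator splitting
algorithm with line search of Brice\~no-Arias and Rold\'an, run without restarts
or averaging, on a monotone inclusion in $\R^d$ whose right-hand side is Gaussian
with covariance $s^2\id$. The expectation is restricted to the instances having a
solution within distance $D$ of the starting point. Suppose that the continuous
operator is locally Lipschitzian, so that the step-sizes stay in an interval
$[\gamma,\rho]$, and that the set onto which the algorithm projects contains the
domain of the inclusion. Then residual $\eta$ is reached after
$O(\gamma^{-2}(\rho^2+dD^2/s^2)\log(1/\eta))$ iterations on average, and for
$d\ge2$ an example attains the order $dD^2(\gamma s)^{-2}\log(1/\eta)$. For a
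merely continuous operator, we bound the expected sum of the squared step-sizes
independently of the modulus of continuity. Averaging the usual estimate based on
an error bound gives infinity. We show instead that a slow run forces the set of
approximate solutions to cast a long shadow on a line or a large shadow on a
plane, and we bound the mean size of such shadows. We also obtain expected bounds
for Douglas--Rachford splitting and for the extragradient method on matrix games.
\par\bigskip
\noindent\textbf{Keywords.} {\it Convex Optimization, Line Search, Monotone
Operator Theory, Smoothed Analysis, Splitting Algorithms.}
\end{abstract}

\maketitle

\section{Introduction}

The goal of this paper is to determine the mean running time of a splitting method
for the inclusion
\begin{equation}\label{e:intro}
\text{find}\quad x\in X\quad\text{such that}\quad v\in Ax+B_1x+B_2x+B_3x
\end{equation}
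when the operators are fixed and $v\in\R^d$ is random. Here $X$ is closed and
convex, $A$ is maximally monotone, $B_1$ is cocoercive, $B_2$ is monotone and
Lipschitzian, and $B_3$ is monotone and continuous. The method is that of
Brice\~no-Arias and Rold\'an \cite{BR}, whose line search tests only $B_3$. It
contains Tseng's splitting \cite{Tseng}, the forward-backward-half-forward
splitting \cite{BD}, the forward-backward method, and the proximal point
algorithm. See \cite{ABGR,MR} for later line search methods for related problems.

In the worst case, these methods need on the order of $\eta^{-2}$ iterations to
reach residual $\eta$, already for a slow rotation of the plane. The averages over
random instances reported in \cite[Table~1]{BR} are of a different size: a
tolerance of $10^{-6}$ is met in about $10^4$ iterations. Smoothed analysis
\cite{ST} gives a precise way to ask why. An adversary chooses the instance, the
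data receive a small Gaussian perturbation, and one bounds the \emph{expected}
running time.

The results that we know for splitting methods are almost sure or hold with high
probability. Mignot's differentiability theorem \cite{Mignot} and Rockafellar's
rate theorem \cite{Rock76} give asymptotic linear convergence of the proximal
point algorithm for almost every solvable right-hand side, with no control of the
rate. Anagnostides and Sandholm \cite{AS} consider zero-sum games with a perturbed
payoff matrix. They prove that, with high probability, the extragradient method
and two other methods need a polynomial multiple of $\log(1/\eta)$ iterations.
Xiong \cite{Xiong} proves high probability bounds for a restarted primal-dual
method on random linear programs. See also \cite{CC} on smoothed complexity in
continuous optimization, and \cite{ADS} for random linear perturbations in
stochastic convex optimization.

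Linear convergence is usually deduced from an error bound
$\|x-x^*\|\le\kappa\dist(v,Tx)$, where $T$ is the sum in \eqref{e:intro}. For a
method without restarts, this gives on the order of $\kappa^2\log(1/\eta)$
iterations. That estimate cannot be averaged. Even when $T$ is the normal cone to
an interval, $\kappa$ has infinite mean, and truncating $\kappa^2$ at the
worst-case value $\eta^{-2}$ leaves a mean of order $1/\eta$
(Remark~\ref{r:moments}).

We prove that the mean is nevertheless logarithmic in $1/\eta$, and we find its
order. Let $v$ be Gaussian with covariance $s^2\id$, let $\Omega$ be the event
that \eqref{e:intro} has a solution within distance $D$ of the starting point, and
let $N(\eta)$ count the iterations whose residual exceeds $\eta$. Suppose that
$\dom A\subset X$ and that $B_3$ is locally Lipschitzian, so that on $\Omega$ the
step-sizes lie in a fixed interval $[\gamma_*,\rho]$. Theorem~\ref{t:main} gives
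\begin{equation}\label{e:headline}
\E\big[\one_\Omega N(\eta)\big]\le
\frac{C'}{\gamma_*^2}\Big(\rho^2+\frac{dD^2}{s^2}\Big)
\log\Big(2+\frac{D}{\rho\eta}\Big),
\end{equation}
where $C'$ depends only on the margin by which the parameters of the algorithm
satisfy the conditions of \cite{BR}. We assume no polyhedrality, strong
monotonicity, or error bound. Theorem~\ref{t:lower} shows that the term
$dD^2(\gamma_*s)^{-2}\log(1/\eta)$ is attained as $\eta\downarrow0$, up to an
absolute factor, for every $d\ge2$. If $B_3$ is merely continuous, the right-hand
side of \eqref{e:headline} without the factor $\gamma_*^{-2}$ bounds the expected
sum of the squared step-sizes of the same iterations. If $B_3$ is locally
Lipschitzian and $X$ is arbitrary, we lose a factor $\rho/\gamma_*$, in front of
and inside the logarithm.

The proof has two parts. Consider the points near the starting point whose
residual is at most $r$. We first show that the largest $k$-dimensional orthogonal
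projection of this set, which we call a shadow, has mean volume $O(r^k)$. The
square of its diameter, by contrast, can have mean of order $r$; see \cite{CDM}
for sharp estimates of such diameters for subdifferentials. We then show that a
run which makes little progress in $n$ iterations either stays on one side of the
solution or turns around it. The first case produces a shadow of length about $nr$
for some $r$, and the second a shadow of area about $nr^2$. Both are linear in
$n$, and this is why the running time can be averaged.

Section~\ref{s:2} fixes the notation and lists the known results that we use.
Section~\ref{s:3} proves the upper bound, and Section~\ref{s:4} applies it to
convex programs with nonlinear constraints. Section~\ref{s:5} contains the lower
bound and the applications to Douglas--Rachford splitting and to matrix games.

\section{Preliminaries}\label{s:2}

We work in $\R^d$ with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.
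The closed ball with center $x$ and radius $a$ is $\Ball(x;a)$. For a nonempty
closed convex set $U$, $P_U$ is the projection and $N_U$ the normal cone operator.
The letter $C$ denotes absolute constants, whose value may change.

An operator $M\colon\R^d\to2^{\R^d}$ is monotone if $\scal{x-y}{u-u'}\ge0$ for all
$(x,u)$ and $(y,u')$ in its graph $\gra M$, and maximally monotone if it has no
proper monotone extension. A map $B$ is $\beta$-cocoercive if
$\scal{x-y}{Bx-By}\ge\beta\|Bx-By\|^2$ for all $x$ and $y$. We use the following
facts.

\begin{enumerate}
\item[(F1)] If $M$ is maximally monotone, its graph is closed, and its resolvent
$J_M=(\id+M)^{-1}$ is everywhere defined and firmly nonexpansive. Every firmly
nonexpansive map on $\R^d$ is such a resolvent \cite[Chapters~20--23]{BC}.
\item[(F2)] A monotone operator with nonempty domain has a maximally monotone
extension whose domain lies in the closed convex hull of the original one
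\cite[Section~21.2]{BC}.
\item[(F3)] If $A$ is maximally monotone and $B$ is single valued, monotone, and
continuous on $U=\overline{\dom}\,A$, then $A+B$ is maximally monotone. Indeed,
$B+N_U$ is maximally monotone \cite[Theorem~3]{Rock70}, its domain has the same
relative interior as $\dom A$, and $A+N_U=A$, so \cite[Theorem~2]{Rock70}
applies.
\end{enumerate}

Let $\xi$ be a standard Gaussian vector in $\R^d$ and let $\varphi_r$ be the
density of $r\xi$. The Gaussian width of a nonempty bounded set $U$ is
$w(U)=\E\sup_{x\in U}\scal{x}{\xi}$. It is unchanged by translations and by taking
the closed convex hull, and $w(\Ball(x;a))\le a\sqrt d$. We need McMullen's
inequality for the Wills functional \cite{McMullen}, in the Gaussian form given in
\cite{Vitale}:
\begin{equation}\label{e:wills}
\E\exp\sup_{x\in U}\Big(\scal{x}{\xi}-\tfrac12\|x\|^2\Big)\le e^{w(U)}.
\end{equation}

A modulus of continuity of $B$ on $U$ is a nondecreasing concave function
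$\omega\ge0$ with $\omega(0+)=0$ such that $\|Bx-By\|\le\omega(\|x-y\|)$ on $U$.
Then $\omega(t)/t$ is nonincreasing. Every continuous map on a compact set has a
modulus of continuity.

\section{Main Results}\label{s:3}

We study the following random inclusion.

\begin{pro}\label{p:main}
Let $X\subset\R^d$ be nonempty, closed, and convex, and let $A$ be maximally
monotone on $\R^d$. Let $B_1\colon\R^d\to\R^d$ be $\beta$-cocoercive and let
$B_2\colon\R^d\to\R^d$ be monotone and $L$-Lipschitzian, where $\beta,L>0$. Let
$B_3\colon Y\to\R^d$ be monotone and continuous on a closed set
$Y\supset X\cup\dom A$. Set $B=B_1+B_2+B_3$ and $T=A+B$. Given $\bar v\in\R^d$ and
$s>0$, set $v=\bar v+s\xi$. The problem is to find $x\in X$ such that $v\in Tx$.
\end{pro}

The operator $T$ is maximally monotone by (F3). Throughout the section we fix a
starting point $z_0$ and a number $D>0$, and we set $\Ball_0=\Ball(z_0;2D)$. For a
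maximally monotone $M$ and $r>0$, define
\begin{equation}\label{e:shadow}
Z(M,r)=\{x\in\Ball_0\mid Mx\cap\Ball(0;r)\ne\varnothing\},\qquad
V_k(M,r)=\sup_{\dim\Pi=k}\vol_k\big(P_\Pi Z(M,r)\big),
\end{equation}
where $\Pi$ ranges over linear subspaces, and $V_k=0$ if $k>d$. The set $Z(M,r)$ is
compact and increases with $r$. By compactness, $(v,r)\mapsto V_k(M-v,r)$ is upper
semicontinuous, hence Borel.

We begin with the mean size of the shadows. The proof integrates over Minty's
parametrization of the graph, as is done in \cite{AA} to study the regularity of
monotone maps.

\begin{prop}\label{p:shadow}
Let $M$ be maximally monotone with $\dom M\cap\Ball_0\ne\varnothing$, let
$v=\bar v+s\xi$, and set $K=w(\dom M\cap\Ball_0)/s$. For every $r>0$ and $k\ge1$,
\begin{equation}\label{e:shadowbound}
\E\,V_k(M-v,r)\le\sqrt e\,\Big(\frac{e\sqrt{2\pi}\,Kr}{k}\Big)^k.
\end{equation}
\end{prop}

\begin{proof}
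Let $U$ be the closed convex hull of $\dom M\cap\Ball_0$. If $K=0$, then $U$ is a
point and there is nothing to prove. Otherwise set $\lambda=k/K$. By (F2), the
restriction of $M$ to $\Ball_0$ has a maximally monotone extension $\widehat M$
with domain in $U$. By (F1), every $q\in\R^d$ can be written as
$q=u(q)+\lambda x(q)$, where $(x(q),u(q))\in\gra\widehat M$ depends continuously
on $q$. Define
\[
m(v)=\int_{\R^d}\varphi_r(u(q)-v)\,dq.
\]

We first bound $m$ from below. Let $y\in Z(M-v,r)$ and choose $u'\in My$ with
$\|u'-v\|\le r$. Write $x=x(q)$ and $u=u(q)$. Since $\scal{u-u'}{x-y}\ge0$,
\begin{align}\label{e:key}
\|q-v-\lambda y\|^2
&=\|u-v\|^2+2\lambda\scal{u-v}{x-y}+\lambda^2\|x-y\|^2\notag\\
&\ge\|u-v\|^2+2\lambda\scal{u'-v}{x-y}+\lambda^2\|x-y\|^2
\ge\|u-v\|^2-r^2.
\end{align}
Let $\dim\Pi=k$ and write $q=v+\lambda p+p'$, with $p\in\Pi$ and
$p'\in\Pi^\perp$. If $p=P_\Pi y$ for some $y\in Z(M-v,r)$, then \eqref{e:key}
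reads $\|u(q)-v\|^2\le r^2+\|p'-\lambda P_{\Pi^\perp}y\|^2$. Hence the integral of
$\varphi_r(u(q)-v)$ over $p'$ is at least $e^{-1/2}(2\pi r^2)^{-k/2}$. Integrating
over $p$ and taking the supremum over $\Pi$, we obtain
\begin{equation}\label{e:mlower}
m(v)\ge e^{-1/2}\Big(\frac{\lambda}{\sqrt{2\pi}\,r}\Big)^kV_k(M-v,r).
\end{equation}

We now bound the mean of $m$. Set $t=\sqrt{s^2+r^2}$. Tonelli's theorem, the
inclusion $x(q)\in U$, and \eqref{e:wills} yield
\begin{align*}
\E\,m(v)&=\int\varphi_t\big(q-\bar v-\lambda x(q)\big)\,dq
\le\int\sup_{x\in U}\varphi_t(q-\lambda x)\,dq\\
&=\E\exp\sup_{x\in(\lambda/t)U}\Big(\scal{x}{\xi}-\tfrac12\|x\|^2\Big)
\le e^{\lambda w(U)/s}=e^k.
\end{align*}
Together with \eqref{e:mlower}, this proves \eqref{e:shadowbound}.
\end{proof}

We next isolate the two properties of the algorithm that the proof uses. The
number $r_n$ below plays the role of a residual.

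\begin{defi}\label{d:prox}
Let $M$ be maximally monotone, $x^*\in\zer M$, $\alpha\in\left]0,1\right]$, and
$\rho>0$. Let $(z_n,\gamma_n,r_n)_{n\in\N}$ be a sequence in
$\R^d\times\left]0,\rho\right]\times\left[0,+\infty\right[$, and set
$\Delta_n=\|z_n-x^*\|^2-\|z_{n+1}-x^*\|^2$. The sequence is
\emph{$\alpha$-proximal for $(M,x^*)$} if, for all $n\in\N$ and $p\in\R^d$,
\begin{align}
\alpha\gamma_n^2r_n^2&\le\Delta_n,\label{e:a}\\
\|z_{n+1}-J_{\gamma_nM}p\|^2&\le\|z_n-p\|^2+\Delta_n/\alpha.\label{e:b}
\end{align}
\end{defi}

The next lemma shows that slow progress leaves a large shadow. Its first step is a
comparison with the exact proximal point algorithm, in the spirit of \cite{AP}.
The estimates on that algorithm are classical \cite{BL}.

\begin{lem}\label{l:turn}
Let $(z_n,\gamma_n,r_n)_{n\in\N}$ be $\alpha$-proximal for $(M,x^*)$, with
$\|z_0-x^*\|\le D$. Let $m<m'$, set $a=\|z_m-x^*\|$, and suppose that
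\[
a>0,\qquad\|z_{m'}-x^*\|^2\ge\Big(1-\frac{\alpha}{100}\Big)a^2,\qquad
\sum_{m\le n<m'}\gamma_n^2\ge Q\ge4\rho^2.
\]
Then
\begin{equation}\label{e:alt}
V_1\Big(M,\frac{64\rho a}{Q}\Big)\ge\frac a8
\qquad\text{or}\qquad
V_2\Big(M,\frac{32a}{\sqrt Q}\Big)\ge\frac{a^2}{100}.
\end{equation}
\end{lem}

\begin{proof}
Translate so that $x^*=0$. By \eqref{e:a}, $\|z_n\|$ is nonincreasing. Thus
$a\le D$ and $\Ball(0;a)\subset\Ball_0$.

\emph{Step 1: an exact trajectory.} Set $y_m=z_m$ and, for $m\le n<m'$,
\[
y_{n+1}=J_{\gamma_nM}y_n,\qquad u_{n+1}=(y_n-y_{n+1})/\gamma_n\in My_{n+1}.
\]
Summing \eqref{e:b} with $p=y_n$ gives $\|z_n-y_n\|\le a/10$ for $m\le n\le m'$.
Moreover $\|z_n\|\ge0.99a$, and firm nonexpansiveness gives
$\|y_{n+1}\|^2+\|y_n-y_{n+1}\|^2\le\|y_n\|^2$. Therefore
\begin{equation}\label{e:annulus}
\frac{7a}{8}\le\|y_n\|\le a\quad(m\le n\le m'),\qquad
\sum_{m\le n<m'}\|y_n-y_{n+1}\|^2\le\frac{a^2}{4}.
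\end{equation}
For $m<n<m'$, monotonicity gives $\scal{u_n-u_{n+1}}{u_{n+1}}\ge0$, so $\|u_n\|$ is
nonincreasing. Let $l$ be the first index with
$\sum_{m\le n<l}\gamma_n^2\ge Q/4$. This sum is at most $Q/4+\rho^2\le Q/2$. Hence
$m<l<m'$ and, using \eqref{e:annulus},
\begin{equation}\label{e:late}
\Gamma:=\sum_{l\le n<m'}\gamma_n\ge\frac{Q}{2\rho},\qquad
\|u_n\|\le\frac{a}{\sqrt Q}\quad(l\le n\le m').
\end{equation}

\emph{Step 2: a flat ball with small gap.} Define
\[
G(y)=\sup\{\scal{u}{y-x}\mid(x,u)\in\gra M,\ \|x\|\le a\}.
\]
This function is convex, and $G(0)=0$ because $0\in M0$. We claim that $G\le h$ on
a $k$-dimensional ball of radius $a/8$ contained in $\Ball(0;a)$, where
\begin{equation}\label{e:kh}
(k,h)=\big(1,\,4\rho a^2/Q\big)\qquad\text{or}\qquad
(k,h)=\big(2,\,2a^2/\sqrt Q\big).
\end{equation}
Set $b=y_l/\|y_l\|$.

Suppose first that $\scal{y_n}{b}\ge a/4$ for $l\le n\le m'$. Then the average
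$\bar y=\Gamma^{-1}\sum_{l\le n<m'}\gamma_ny_{n+1}$ satisfies
$a/4\le\|\bar y\|\le a$. For $(x,u)\in\gra M$, monotonicity gives
\[
2\gamma_n\scal{u}{y_{n+1}-x}\le2\scal{y_n-y_{n+1}}{y_{n+1}-x}
\le\|y_n-x\|^2-\|y_{n+1}-x\|^2.
\]
Summing, we get $G(\bar y)\le2a^2/\Gamma\le4\rho a^2/Q$. By convexity, this bound
holds on the segment $[0,\bar y]$. This is the claim with $k=1$.

Otherwise, let $n\in\left]l,m'\right]$ be the first index with
$\scal{y_n}{b}<a/4$. By \eqref{e:annulus}, each step has length at most $a/2$, so
$|\scal{y_n}{b}|\le a/4$. The distance from $y_n$ to the line $\R b$ is then at
least $a\sqrt{49/64-1/16}>3a/4$. The triangle with vertices $0$, $y_l$, and $y_n$
has area at least $21a^2/64$ and perimeter at most $4a$, so its inradius is at
least $21a/128>a/8$. For $i\in\{l,n\}$, monotonicity and \eqref{e:late} give
$G(y_i)\le2a\|u_i\|\le2a^2/\sqrt Q$. By convexity, this bound holds on the
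triangle. This is the claim with $k=2$.

\emph{Step 3: from the flat ball to a shadow.} Write the ball as $o+F$, where
$F=\Pi\cap\Ball(0;a/8)$ and $\dim\Pi=k$. Set $\tau=a^2/(256h)$. Let $y\in o+F$,
$x=J_{\tau M}y$, and $u=(y-x)/\tau\in Mx$. Since $\|x\|\le\|y\|\le a$, we have
$\|y-x\|^2/\tau\le G(y)\le h$. Thus
\[
\|y-x\|\le a/16,\qquad\|u\|\le16h/a,
\]
and in particular $x\in Z(M,16h/a)$. Now let $p\in\Pi$ with $\|p\|\le a/16$. The
continuous map
\[
t\mapsto p+P_\Pi\big(o+t-J_{\tau M}(o+t)\big)
\]
sends $F$ into itself. By Brouwer's theorem it has a fixed point $t$, and then
$P_\Pi J_{\tau M}(o+t)=P_\Pi o+p$. Hence $P_\Pi Z(M,16h/a)$ contains a
$k$-dimensional ball of radius $a/16$. In view of \eqref{e:kh} and
$\pi/256>1/100$, this proves \eqref{e:alt}.
\end{proof}

We now sum over the whole run. The majorant below does not depend on the sequence,
so the step-sizes may depend on $v$ in any way. This is what allows a line search.

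\begin{prop}\label{p:count}
Let $M$, $v$, and $K$ be as in Proposition~\ref{p:shadow}. Let
$\alpha\in\left]0,1\right]$, $\rho>0$, and $\eta>0$. There is a Borel function
$\Phi\ge0$, independent of $\bar v$, such that
\begin{equation}\label{e:Phi}
\E\,\Phi(v)\le\mathcal E(\alpha,\eta):=
\frac{C}{\alpha}(\rho+K)^2\log\Big(2+\frac{D}{\alpha\rho\eta}\Big)
\end{equation}
and with the following property. If $x^*\in\zer(M-v)\cap\Ball(z_0;D)$, then every
$\alpha$-proximal sequence for $(M-v,x^*)$ starting from $z_0$ satisfies
\[
\sum_{n\,:\,r_n>\eta}\gamma_n^2\le\Phi(v).
\]
\end{prop}

\begin{proof}
Fix $v$ and such a sequence, and write $V_k(r)=V_k(M-v,r)$. Let $\Lambda$ denote
the logarithm in \eqref{e:Phi}. By \eqref{e:a}, for every $m\in\N$,
\begin{equation}\label{e:worst}
\sum_{n\ge m\,:\,r_n>\eta}\gamma_n^2\le\frac{\|z_m-x^*\|^2}{\alpha\eta^2}.
\end{equation}
Thus the indices with $\|z_n-x^*\|\le\rho\eta$ contribute at most $\rho^2/\alpha$.
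In particular, we may assume that $\rho\eta<D$.

Set $c=\sqrt{1-\alpha/100}$, so that $c\ge0.99$ and $1-c\ge\alpha/200$. For
$j\in\N$ such that $c^jD>\rho\eta$, define the phase
\[
I_j=\{n\in\N\mid c^{j+1}D<\|z_n-x^*\|\le c^jD\},\qquad
W_j=\sum_{n\in I_j\,:\,r_n>\eta}\gamma_n^2.
\]
The phases are intervals of integers, they cover the remaining indices, and there
are at most $C\Lambda/\alpha$ of them. Those with $W_j<16\rho^2$ contribute at most
$C\rho^2\Lambda/\alpha$.

Consider a phase with $W_j\ge16\rho^2$. Let $m=\min I_j$ and $a_j=\|z_m-x^*\|$. By
\eqref{e:worst},
\begin{equation}\label{e:Wj}
16\rho^2\le W_j\le a_j^2/(\alpha\eta^2).
\end{equation}
There exists $m'\in I_j$ with $\sum_{m\le n<m'}\gamma_n^2\ge W_j/2$: take the last
index of $I_j$ if it is finite, and a large index otherwise. Apply
Lemma~\ref{l:turn} with $Q=W_j/2$. It assigns to the phase a type $k\in\{1,2\}$
and a radius $t_j$ such that $a_j^k\le100V_k(t_j)$, where
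\[
t_j=128\rho a_j/W_j\quad\text{if }k=1,\qquad
t_j=32\sqrt2\,a_j/\sqrt{W_j}\quad\text{if }k=2.
\]
In both cases,
\begin{equation}\label{e:charge}
W_j\le C\rho^{2-k}a_j^k\int_{t_j}^{2t_j}\frac{dr}{r^{k+1}}.
\end{equation}
By \eqref{e:Wj}, $a_j\le D$, and $\rho\eta<D$, the interval $[t_j,2t_j]$ lies in
$I=[\alpha\rho\eta^2/D,\,24D/\rho]$. The interval $I$ is not random, and
$\int_Idr/r\le C\Lambda$.

Fix $r\in I$. Every phase of type $k$ with $t_j\le r$ satisfies
$a_j^k\le100V_k(r)$. Since $c^{j+1}D<a_j\le c^jD$, summing a geometric series shows
that the sum of $a_j^k$ over these phases is at most $CV_k(r)/\alpha$. Adding the
inequalities \eqref{e:charge}, we obtain
\[
\sum_{n\,:\,r_n>\eta}\gamma_n^2\le\Phi(v):=
\frac C\alpha\left(\rho^2\Lambda+
\int_I\Big(\frac{\rho V_1(r)}{r}+\frac{V_2(r)}{r^2}\Big)\frac{dr}{r}\right).
\]
By Proposition~\ref{p:shadow}, $\E V_1(r)\le CKr$ and $\E V_2(r)\le CK^2r^2$.
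Tonelli's theorem gives \eqref{e:Phi}.
\end{proof}

The next lemma produces $\alpha$-proximal sequences. Its hypothesis is the relative
error criterion of Solodov and Svaiter \cite{SS}, followed by a projection. When
$X$ does not contain the domain, we account for the projection by adding a penalty
to the operator.

\begin{lem}\label{l:hpe}
Let $M$ be maximally monotone, let $X$ be closed and convex, and let $z_0\in X$,
$x^*\in X\cap\zer M$, and $\alpha_0\in\left]0,1\right]$. For every $n\in\N$, let
$\gamma_n\in\left]0,\rho\right]$, $\delta_n\ge0$, and $x_n,\hat z_n\in\R^d$ satisfy
$z_{n+1}=P_X\hat z_n$ and
\begin{equation}\label{e:hpe}
\begin{cases}
\scal{z_n-\hat z_n-\gamma_nu}{x_n-y}\ge-\delta_n
\quad\text{for all }(y,u)\in\gra M,\\[1mm]
\|\hat z_n-x_n\|^2+2\delta_n\le(1-\alpha_0)\|z_n-x_n\|^2.
\end{cases}
\end{equation}
Set $r_n=\|z_n-x_n\|/\gamma_n$. Then the following hold.
\begin{enumerate}
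\item\label{l:hpe1} $\alpha_0\|z_n-x_n\|^2\le\Delta_n$ for every $n\in\N$.
\item\label{l:hpe2} If $\dom M\subset X$, the sequence is $\alpha_0$-proximal for
$(M,x^*)$.
\item\label{l:hpe3} If $\inf_n\gamma_n\ge\gamma_*>0$, the sequence is
$\alpha_0\gamma_*/(6\rho)$-proximal for $\big(M+(\id-P_X)/\rho,\,x^*\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $n$ and write $z_+=z_{n+1}$. Let $(y,u)\in\gra M$. The identity
\[
\|z-y-\gamma u\|^2=\|\hat z-y\|^2+\|z-x-\gamma u\|^2-\|\hat z-x\|^2
+2\scal{z-\hat z-\gamma u}{x-y}
\]
and \eqref{e:hpe} give
\begin{equation}\label{e:basic}
\|\hat z-y\|^2+\|z-x-\gamma u\|^2\le\|z-y-\gamma u\|^2+(1-\alpha_0)\|z-x\|^2.
\end{equation}
If $y\in X$, then $\|z_+-y\|\le\|\hat z-y\|$.

\eqref{l:hpe1}: Take $(y,u)=(x^*,0)$ in \eqref{e:basic}.

\eqref{l:hpe2}: Given $p$, take $y=J_{\gamma M}p\in X$ and $u=(p-y)/\gamma$. Then
$\|z_+-y\|^2\le\|z-p\|^2+\|z-x\|^2$, and \eqref{l:hpe1} gives \eqref{e:a} and
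\eqref{e:b}.

\eqref{l:hpe3}: The operator $M'=M+(\id-P_X)/\rho$ is maximally monotone, and
$x^*\in\zer M'$. Given $p$, set $y=J_{\gamma M'}p$, $b=y-P_Xy$, and
$t=\gamma/\rho\le1$. Then $p=y+\gamma u+tb$ for some $u\in My$. Since $z\in X$, we
have $\scal{z-y}{b}\le-\|b\|^2$. Splitting $z-y-\gamma u$ as
$(z-x-\gamma u)+(x-z)+(z-y)$, we obtain
\begin{align*}
\|z-y-\gamma u\|^2-\|z-p\|^2&=2t\scal{z-y-\gamma u}{b}-t^2\|b\|^2\\
&\le\|z-x-\gamma u\|^2+t\|z-x\|^2-t\|b\|^2.
\end{align*}
Hence \eqref{e:basic} yields
$\|\hat z-y\|^2\le\|z-p\|^2+2\|z-x\|^2-t\|b\|^2$. The vector $\nu=\hat z-z_+$
satisfies $\scal{\nu}{z_+-P_Xy}\ge0$ and $\|\nu\|\le\|\hat z-z\|\le2\|z-x\|$.
Therefore
\[
\|z_+-y\|^2\le\|\hat z-y\|^2+2\|\nu\|\,\|b\|
\le\|z-p\|^2+2\|z-x\|^2+\frac{\|\nu\|^2}{t}
\le\|z-p\|^2+\frac{6\rho}{\gamma_*}\|z-x\|^2.
\]
We conclude by \eqref{l:hpe1}.
\end{proof}

We can now state the main theorem. The recurrence and its parameters are those of
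\cite{BR}, applied to the operator $T-v$.

\begin{teo}\label{t:main}
In Problem~\ref{p:main}, let $\varepsilon,\sigma\in\left]0,1\right[$, set
$\rho=\min\{2\beta\varepsilon,\sqrt{1-\varepsilon}/L\}$, and let $\theta>0$ be such
that
\[
\alpha_0:=1-\varepsilon-(L\rho\sigma+\theta)^2>0.
\]
Let $z_0\in X$ and iterate
\begin{equation}\label{e:alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
x_n=J_{\gamma_nA}\big(z_n-\gamma_n(Bz_n-v)\big)\\
z_{n+1}=P_X\big(x_n+\gamma_n(B_2+B_3)z_n-\gamma_n(B_2+B_3)x_n\big),
\end{array}\right.
\end{equation}
where $\gamma_n$ is the largest number in $\{\rho\sigma,\rho\sigma^2,\dots\}$ for
which the resulting $x_n$ satisfies
\begin{equation}\label{e:ls}
\gamma_n\|B_3z_n-B_3x_n\|\le\theta\|z_n-x_n\|.
\end{equation}
The line search terminates, and $r_n=\|z_n-x_n\|/\gamma_n$ satisfies
$\dist(v,Tx_n)\le2r_n$.

Let $\eta>0$ and $D>0$, and suppose that the event
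\[
\Omega=\{v\in Tx\text{ for some }x\in X\cap\Ball(z_0;D)\}
\]
is nonempty. Set $N(\eta)=\#\{n\in\N\mid r_n>\eta\}$ and
$Y_0=Y\cap\Ball\big(z_0;3D/(\sigma\sqrt{\alpha_0})\big)$. Define $\mathcal E$ by
\eqref{e:Phi}, with
\[
K=w(\dom A\cap\Ball_0)/s\le2D\sqrt d/s.
\]
Then the following hold.
\begin{enumerate}
\item\label{t:1} If $\dom A\subset X$, then
\[
\E\Big[\one_\Omega\sum_{n\,:\,r_n>\eta}\gamma_n^2\Big]\le\mathcal E(\alpha_0,\eta).
\]
\item\label{t:2} Suppose that $\dom A\subset X$, and let $\omega$ be a modulus of
continuity of $B_3$ on $Y_0$. Then
\[
\E\big[\one_\Omega N(\eta)\big]\le\frac{\mathcal E(\alpha_0,\eta)}{\gamma(\eta)^2},
\quad\text{where}\quad
\gamma(\eta)=\sup\{\gamma\in\left]0,\rho\sigma\right]\mid
\omega(\gamma\eta)\le\sigma\theta\eta\}>0.
\]
\item\label{t:3} Suppose that $B_3$ is $L_3$-Lipschitzian on $Y_0$, and set
$\gamma_*=\sigma\min\{\rho,\theta/L_3\}$. Then
\[
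\E\big[\one_\Omega N(\eta)\big]\le\frac{\mathcal E(\alpha,\eta)}{\gamma_*^2},
\]
with $\alpha=\alpha_0$ if $\dom A\subset X$, and
$\alpha=\alpha_0\gamma_*/(6\rho)$ for arbitrary $X$.
\end{enumerate}
\end{teo}

\begin{proof}
We first examine the line search at a point $z\in X$. Set
$x(\gamma)=J_{\gamma A}(z-\gamma(Bz-v))$ and $t(\gamma)=\|z-x(\gamma)\|$. As in
\cite[Lemma~3.2]{BR}, the monotonicity of $A$ and the Cauchy--Schwarz inequality
give
\[
\big(t(\gamma)-t(\gamma')\big)
\Big(\frac{t(\gamma)}{\gamma}-\frac{t(\gamma')}{\gamma'}\Big)\le0.
\]
Hence $t(\gamma)$ is nondecreasing and $t(\gamma)/\gamma$ is nonincreasing. Suppose
that $\gamma$ is rejected, and let $\omega$ be a modulus of continuity of $B_3$ on
a set containing $z$ and $x(\gamma)$. Then $t(\gamma)>0$ and
\begin{equation}\label{e:reject}
\theta<\gamma\,\omega(t')/t'\qquad\text{for all }t'\in\left]0,t(\gamma)\right].
\end{equation}
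All trial points lie in the compact set $Y\cap\Ball(z;t(\rho\sigma))$. If
$\rho\sigma$ is rejected, then $\eta'=t(\rho\sigma)/(\rho\sigma)>0$ and
$t(\gamma)\ge\gamma\eta'$ for $\gamma\le\rho\sigma$. By \eqref{e:reject}, every
rejected $\gamma$ satisfies $\theta\eta'<\omega(\gamma\eta')$, which fails for
small $\gamma$. Thus the search terminates.

Let $\hat z_n$ be the point that is projected in \eqref{e:alg}. By \eqref{e:ls},
\begin{equation}\label{e:corr}
\|\hat z_n-x_n\|\le(L\rho\sigma+\theta)\|z_n-x_n\|,
\end{equation}
and the definition of $x_n$ gives
\begin{equation}\label{e:incl}
(z_n-\hat z_n)/\gamma_n\in(A+B_2+B_3)x_n+B_1z_n-v.
\end{equation}
Thus $\gamma_n(Tx_n-v)$ contains
$(\id-\gamma_nB_1)z_n-(\id-\gamma_nB_1)x_n+x_n-\hat z_n$. Since
$\gamma_n\le2\beta$, the map $\id-\gamma_nB_1$ is nonexpansive. With
\eqref{e:corr}, this gives $\dist(v,Tx_n)\le2r_n$.

For $(y,u)\in\gra(T-v)$, it follows from \eqref{e:incl}, monotonicity, and
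cocoercivity that
\begin{align*}
\scal{(z_n-\hat z_n)/\gamma_n-u}{x_n-y}&\ge\scal{B_1z_n-B_1y}{x_n-y}\\
&\ge\beta\|B_1z_n-B_1y\|^2-\|B_1z_n-B_1y\|\,\|z_n-x_n\|\\
&\ge-\|z_n-x_n\|^2/(4\beta).
\end{align*}
Since $\gamma_n\le2\beta\varepsilon$, this and \eqref{e:corr} show that
\eqref{e:hpe} holds with $M=T-v$ and $\delta_n=\varepsilon\|z_n-x_n\|^2/2$. From
now on, assume that $\Omega$ occurs, and choose a solution
$x^*\in X\cap\Ball(z_0;D)$.

\eqref{t:1}: Combine Lemma~\ref{l:hpe}\eqref{l:hpe2} with
Proposition~\ref{p:count}, applied to $T$.

\eqref{t:2}: By Lemma~\ref{l:hpe}\eqref{l:hpe1}, $\|z_n-z_0\|\le2D$ and
$\|z_n-x_n\|\le D/\sqrt{\alpha_0}$. If $\gamma_n<\rho\sigma$, then
$\gamma_n/\sigma$ was rejected at $z_n$, and
\[
\gamma_nr_n\le t(\gamma_n/\sigma)\le D/(\sigma\sqrt{\alpha_0}).
\]
Hence $z_n$ and the rejected point lie in $Y_0$. If also $r_n>\eta$, then
\eqref{e:reject} with $t'=\gamma_n\eta$ gives
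$\omega(\gamma_n\eta)>\sigma\theta\eta$. Therefore $r_n>\eta$ always implies
$\gamma_n\ge\gamma(\eta)$, and the result follows from \eqref{t:1}.

\eqref{t:3}: The localization in $Y_0$ did not use $\dom A\subset X$. Taking
$\omega(t)=L_3t$ in \eqref{e:reject}, we get $\gamma_n\ge\gamma_*$ for every $n$.
If $\dom A\subset X$, apply \eqref{t:1}. Otherwise, combine
Lemma~\ref{l:hpe}\eqref{l:hpe3} with Proposition~\ref{p:count}, applied to
$T+(\id-P_X)/\rho$. This operator does not depend on $v$ and has domain $\dom A$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The first index with $r_n\le\eta$ is at most $N(\eta)$, so the theorem
bounds the expected stopping time. The algorithm does not use $D$, $s$, or
$\omega$.
\item Suppose that $\dom A$ is bounded, so that $T$ is surjective. If
$\dom A\subset X\cap\Ball(z_0;D)$, then $\Omega$ always occurs and the expectations
are unrestricted. Moreover, for a bounded domain, the condition $\dom A\subset X$
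is necessary for Problem~\ref{p:main} to be solvable almost surely. Indeed, let
$y\in\dom A\setminus X$, $u\in Ty$, and $b=y-P_Xy$. A solution $x\in X$ satisfies
$\scal{v-u}{x-y}\ge0$ and $\scal{b}{x-y}\le-\|b\|^2$, which is impossible for $v$
near $u+b$.
\item Suppose that $\dom A\subset X$ and that $B_3$ is H\"older continuous on $Y_0$
with exponent $\nu\in\left]0,1\right]$. Then $\gamma(\eta)$ is of order
$\eta^{1/\nu-1}$. The deterministic estimate \eqref{e:worst} gives
$N(\eta)=O(\eta^{-2/\nu})$, whereas Theorem~\ref{t:main} gives
$\E[\one_\Omega N(\eta)]=O(\eta^{2-2/\nu}\log(1/\eta))$.
\item The bounds do not depend on $\bar v$. By conditioning, they remain valid for
any Gaussian $v$ whose covariance is at least $s^2\id$. The same is true of
Proposition~\ref{p:count}.
\end{enumerate}
\end{remark}

\section{Application to Convex Optimization with Nonlinear Constraints}\label{s:4}

We turn to the model of \cite[Section~4]{BR}, with random linear data. We write
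$\Gamma_0(\R^m)$ for the proper lower semicontinuous convex functions on $\R^m$.

\begin{pro}\label{p:opt}
Let $f\in\Gamma_0(\R^m)$ and $g\in\Gamma_0(\R^q)$, and let $h\colon\R^m\to\R$ be
convex with a $\beta^{-1}$-Lipschitzian gradient. Let $M\in\R^{q\times m}$ be
nonzero. Let $e=(e_1,\dots,e_p)$ have convex, continuously differentiable
components on an open convex set containing $\overline{\dom}\,f$. Set $d=m+q+p$,
and let $(c,b,t)\in\R^m\times\R^q\times\R^p$ be Gaussian with covariance $s^2\id$.
The problem is to
\[
\text{minimize}\quad f(x)+g(Mx+b)+h(x)-\scal{c}{x}
\quad\text{subject to}\quad e(x)+t\le0.
\]
\end{pro}

The Karush--Kuhn--Tucker system of this problem is $(c,b,t)\in T(x,y,\mu)$, where
$T$ is the sum of the operators
\begin{equation}\label{e:ops}
\begin{aligned}
A(x,y,\mu)&=\partial f(x)\times\partial g^*(y)\times N_{\R_+^p}(\mu),&
B_1(x,y,\mu)&=(\nabla h(x),0,0),\\
B_2(x,y,\mu)&=(M^*y,-Mx,0),&
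B_3(x,y,\mu)&=\Big(\sum_{i=1}^p\mu_i\nabla e_i(x),0,-e(x)\Big).
\end{aligned}
\end{equation}

\begin{prop}\label{p:kkt}
In Problem~\ref{p:opt}, suppose that the gradients $\nabla e_i$ are locally
Lipschitzian. Run \eqref{e:alg} with the operators \eqref{e:ops}, $v=(c,b,t)$,
$X=Y=\overline{\dom}\,A$, and $L=\|M\|$. Let $\Omega$ be the event that a
Karush--Kuhn--Tucker point lies within distance $D$ of $z_0$. Then $B_3$ is
Lipschitzian on $Y_0$ and, with $\gamma_*$ as in
Theorem~\ref{t:main}\eqref{t:3},
\[
\E\big[\one_\Omega N(\eta)\big]\le\frac{C}{\alpha_0\gamma_*^2}
\Big(\rho^2+\frac{(m+q+p)D^2}{s^2}\Big)
\log\Big(2+\frac{D}{\alpha_0\rho\eta}\Big).
\]
Whenever $r_n\le\eta$, the point $x_n$ is an exact Karush--Kuhn--Tucker point for
data within distance $2\eta$ of $(c,b,t)$.
\end{prop}

\begin{proof}
The operator $A$ is maximally monotone, $B_1$ is $\beta$-cocoercive
\cite[Corollary~18.17]{BC}, and $B_2$ is skew with norm $\|M\|$. Set
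$E_i(x',x)=e_i(x')-e_i(x)-\scal{\nabla e_i(x)}{x'-x}\ge0$. For $z=(x,y,\mu)$ and
$z'=(x',y',\mu')$ in $Y$,
\[
\scal{B_3z-B_3z'}{z-z'}=\sum_{i=1}^p\big(\mu_iE_i(x',x)+\mu_i'E_i(x,x')\big)\ge0.
\]
Thus $B_3$ is monotone on $Y$. It is locally Lipschitzian, hence Lipschitzian on
the compact set $Y_0$. Both assertions now follow from Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
Proposition~\ref{p:kkt} requires neither strict complementarity nor a second-order
condition. It covers the entropy constraints of \cite[Section~5]{BR} on a box in
the open positive orthant. The instances tested there are not drawn from the
distribution of Problem~\ref{p:opt}, so the proposition makes no statement about
those particular averages.
\end{remark}

\section{Lower Bound and Further Examples}\label{s:5}

If $B_1=B_2=B_3=0$ and $X=\R^d$, then \eqref{e:alg} is the proximal point algorithm
$z_{n+1}=x_n=J_{\gamma A}(z_n+\gamma v)$ with $\gamma=\rho\sigma$. In this case the
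constants $\beta$ and $L$ are arbitrary, so every $\gamma>0$ occurs. This case
already attains the main term of \eqref{e:headline}.

\begin{teo}\label{t:lower}
Let $d\ge2$, let $D$, $s$, and $\gamma$ be positive, and let $v=s\xi$. There exist
a maximally monotone $A$ on $\R^d$ and $z_0\in\R^d$ for which the above iteration
satisfies
\[
\liminf_{\eta\downarrow0}\frac{\E[\one_\Omega N(\eta)]}{\log(1/\eta)}
\ge\frac{dD^2}{600\,\gamma^2s^2}.
\]
The same holds with $N(\eta)$ replaced by the first index $n$ such that
$r_n\le\eta$.
\end{teo}

\begin{proof}
We construct the solution map $A^{-1}$. Set $m=\lfloor d/2\rfloor$, $h=s/m$, and
$k=D\sqrt m/(4s)$. For $a,b\in\R^m$, define
\[
\psi(a)=\min\{h,|a_1|,\dots,|a_m|\},\qquad
\ell(a,b)=k\big(h\|a\|_1-h\|b\|_1-(h-\psi(b))\psi(a)\big).
\]
The functions $\|\cdot\|_1$ and
\[
\|a\|_1-\psi(a)=\max\Big\{\|a\|_1-h,\ \max_i\sum_{j\ne i}|a_j|\Big\}
\]
are convex and $1$-Lipschitzian for $\|\cdot\|_1$. Up to additive constants, both
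$\ell(\cdot,b)$ and $-\ell(a,\cdot)$ are combinations of these two functions, with
nonnegative weights of sum $kh$. Hence $\ell$ is convex-concave, and
$S_0=\partial_a\ell\times\partial_b(-\ell)$ is maximally monotone
\cite{Rock70b}. Its values have norm at most $kh\sqrt{2m}<3D/8$. If $d$ is odd,
extend $S_0$ by zero in the last coordinate.

Choose $\mu\in\left]0,\gamma\right]$ so small that $\mu\|v\|\le D/8$ with
probability at least $0.99$. Set $A=(S_0+\mu\id)^{-1}$. This operator is
everywhere defined, monotone, and $\mu^{-1}$-Lipschitzian.

Let $(a,b)$ be the first $2m$ coordinates of $v$. Let $\Omega'$ be the event that
$\mu\|v\|\le D/8$, $\psi(a)<h$, $\psi(b)<h$, and the coordinates of $v$ have
distinct nonzero absolute values. Each $|a_i|$ is less than $h$ with probability at
least $0.48/m$. Hence $\Omega'$ has probability at least
$(1-e^{-0.48})^2-0.01>1/8$.

Assume that $\Omega'$ occurs, and let $i$ and $j$ be the indices that attain
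$\psi(a)$ and $\psi(b)$. Near $v$, the function $\ell$ equals $\pm ka_ib_j$ plus an
affine function. Thus $v\in Ax$ has a unique solution $x^*$, and $\|x^*\|\le D/2$.
Let $\Pi$ be the plane of the coordinates $(a_i,b_j)$. Near $v$, the map $A^{-1}$
is affine. Its linear part is $\mu\id+kR$ on $\Pi$, where $R$ is a rotation by a
right angle, and $\mu\id$ on $\Pi^\perp$. Consequently
$\Psi_v=J_{\gamma A}(\cdot+\gamma v)$ is affine near $x^*$, and its linear part
preserves $\Pi$ and $\Pi^\perp$. On $\Pi$ it is a similarity with ratio
$\chi\in\left]0,1\right[$, where
\[
\chi^{-2}=\frac{(\mu+\gamma)^2+k^2}{\mu^2+k^2}\le1+\frac{3\gamma^2}{k^2}.
\]

The inverse $\Psi_v^{-1}=\id+\gamma(A-v)$ is Lipschitzian. Hence the starting
points whose orbit meets $x^*+\Pi^\perp$ form a Lebesgue null set. By Fubini's
theorem, there exists $z_0\in\Ball(0;D/2)$ whose orbit avoids $x^*+\Pi^\perp$
almost surely on $\Omega'$. For this $z_0$, we have $\Omega'\subset\Omega$.

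The iterates converge to $x^*$ \cite{Rock76}. Almost surely on $\Omega'$, we thus
have $\|P_\Pi(z_n-x^*)\|=c\chi^n$ for all large $n$, with $c>0$ depending on $v$.
Moreover $z_n\ne x^*$, and so $r_n>0$, for every $n$. It follows that
$r_n\ge c'\chi^n$ for all $n$, with $c'>0$. The first index $n(\eta)\le N(\eta)$
with residual at most $\eta$ therefore satisfies
\[
\liminf_{\eta\downarrow0}\frac{n(\eta)}{\log(1/\eta)}\ge\frac{1}{\log(1/\chi)}
\ge\frac{2k^2}{3\gamma^2}=\frac{mD^2}{24\gamma^2s^2}.
\]
Since $m\ge d/3$, Fatou's lemma completes the proof.
\end{proof}

\begin{remark}\label{r:moments}
The first moment is the highest one that is logarithmic in general. Take $d=1$,
$A=N_{[-1,1]}$, $B=0$, $z_0=0$, $\gamma=1$, and $v=\xi$. Then $r_n=|v|$ for
$n<\lfloor1/|v|\rfloor$, so $N(\eta)\ge\lfloor1/|v|\rfloor$ whenever $|v|>\eta$.
For $p>1$, the mean of $N(\eta)^p$ is thus at least of order $\eta^{1-p}$. In this
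example, the best error bound constant is $\kappa=2/|v|$. Hence $\E\kappa=+\infty$,
and $\E\min\{\kappa^2,\eta^{-2}\}$ is of order $1/\eta$.
\end{remark}

Proposition~\ref{p:count} also applies to other methods. We give two examples.

\begin{prop}[Douglas--Rachford splitting]
Let $A_1$ and $A_2$ be maximally monotone on $\R^d$, and let $b$ and $c$ be
independent Gaussian vectors with covariance $s^2\id$. For the inclusion
$c\in A_1(x-b)+A_2x$, fix $z_0$ and iterate
\[
y_n=J_{A_2}(z_n+c),\qquad z_{n+1}=z_n-y_n+b+J_{A_1}(2y_n-z_n-b).
\]
Let $\Omega$ be the event that the map $z_n\mapsto z_{n+1}$ has a fixed point in
$\Ball(z_0;D)$. Then
\[
\E\big[\one_\Omega\,\#\{n\mid\|z_n-z_{n+1}\|>\eta\}\big]
\le C\Big(1+\frac{dD^2}{s^2}\Big)\log\Big(2+\frac D\eta\Big).
\]
\end{prop}

\begin{proof}
The vectors $v=(b+c)/2$ and $u=(b-c)/2$ are independent, with covariance
$(s^2/2)\id$. The Douglas--Rachford map of the pair $(A_1(\cdot-u),A_2+u)$ is the
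resolvent of a maximally monotone operator $M_u$ \cite{EB}. Substituting $b=v+u$
and $c=v-u$ gives $z_{n+1}=J_{M_u}(z_n+v)=J_{M_u-v}z_n$. By firm nonexpansiveness,
this sequence is $1$-proximal for $M_u-v$ and any of its zeros, with
$\gamma_n=\rho=1$ and $r_n=\|z_n-z_{n+1}\|$. Apply Proposition~\ref{p:count}
conditionally on $u$.
\end{proof}

The next result uses the perturbation model of \cite{AS}. For the extragradient
method with the step-size below, it gives an explicit bound in expectation, where
\cite[Theorem~1.2]{AS} gives a polynomial bound with high probability. Let $P_p$
denote the orthogonal projection of $\R^p$ onto the vectors with zero sum.

\begin{prop}[Matrix games]
Let $2\le p\le q$ and $G=\bar G+s\,\Xi$, where $\bar G\in\R^{p\times q}$ is fixed
and $\Xi$ has independent standard Gaussian entries. Let $U$ be the product of the
probability simplices of $\R^p$ and $\R^q$. Set $F(a,b)=(Gb,-G^*a)$,
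$L=\|P_pGP_q\|$, $\gamma=1/(2L)$, and $H=\|\bar G\|+s\sqrt q$. Fix $z_0\in U$ and
iterate
\[
x_n=P_U(z_n-\gamma Fz_n),\qquad z_{n+1}=P_U(z_n-\gamma Fx_n).
\]
The expected number of indices $n$ at which the duality gap of $x_n$ exceeds $\eta$
is at most
\[
C\,q\log q\,\frac{H^2}{s^2}\log\Big(2+\frac H\eta\Big).
\]
\end{prop}

\begin{proof}
We work in the affine hull of $U$, with the barycenter as origin. Only the
component of $F$ parallel to this space affects the iterates and the gap, so we
replace $F$ by that component. With $G_0=P_pGP_q$ and $\one$ the vector of ones, it
is
\[
F(a,b)=(G_0b,-G_0^*a)-v,\qquad v=(-P_pG\one/q,\ P_qG^*\one/p).
\]
This map is monotone and $L$-Lipschitzian, and $L>0$ almost surely. The matrix
$G_0$ and the two blocks of $v$ depend on mutually orthogonal components of $\Xi$,
so they are independent. The blocks have covariances $s^2P_p/q$ and $s^2P_q/p$.
Thus the covariance of $v$ is at least $(s^2/q)\id$ on the space in which we work.

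As in \cite{MS}, the iteration satisfies \eqref{e:hpe} for $M=F+N_U$, with
$\hat z_n=z_{n+1}$. To check this, set
$\nu_n=z_n-\gamma Fx_n-z_{n+1}\in N_Uz_{n+1}$ and
$\delta_n=\scal{\nu_n}{z_{n+1}-x_n}\ge0$. For $(y,u)\in\gra M$,
\[
\scal{z_n-z_{n+1}-\gamma u}{x_n-y}\ge\scal{\nu_n}{x_n-y}\ge-\delta_n.
\]
Since $z_n-\gamma Fz_n-x_n\in N_Ux_n$, we also have
\[
\|z_{n+1}-x_n\|^2+2\delta_n
\le2\gamma\scal{Fz_n-Fx_n}{z_{n+1}-x_n}-\|z_{n+1}-x_n\|^2
\le\tfrac14\|z_n-x_n\|^2.
\]
By Lemma~\ref{l:hpe}\eqref{l:hpe2} with $X=U$, the sequence is $3/4$-proximal.

The set $Mx_n$ contains $(z_n-x_n)/\gamma-Fz_n+Fx_n$, whose norm is at most
$3r_n/2$. Since $U$ has diameter $2$, the duality gap
$\max_{z\in U}\scal{Fx_n}{x_n-z}$ is at most $3r_n$. An equilibrium always lies
within distance $D=2$ of $z_0$, and $w(U)\le2\sqrt{2\log q}$. Conditionally on
$G_0$, Proposition~\ref{p:count} with $\rho=\gamma$ bounds the expected count by
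\[
C\Big(1+\frac{L^2q\log q}{s^2}\Big)\log\Big(2+\frac L\eta\Big).
\]
Finally, $\log(2+L/\eta)\le\log(2+H/\eta)+L/H$. The standard estimate
$\E\|\Xi\|^3\le Cq^{3/2}$ gives $\E L^3\le CH^3$, and the result follows.
\end{proof}

\section{Conclusions}

In $\R^d$, with a locally Lipschitzian $B_3$, the four operator splitting algorithm
has an expected running time logarithmic in $1/\eta$ over the Gaussian instances
that have a solution within a given distance of the starting point. When
$\dom A\subset X$, the main term of the bound has the optimal dependence on the
dimension, the noise level, that distance, and the step-size. Higher moments of the
running time can be polynomial in $1/\eta$. The proof replaces the error bound
constant by the length and the area of shadows of the set of approximate solutions.

We have not optimized the absolute constants, and the argument needs noise in every
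coordinate of the right-hand side. We do not know whether the exponent $2-2/\nu$
obtained for $\nu$-H\"older operators is sharp when $\nu<1$, or whether the factor
$\rho/\gamma_*$ is needed for a general set $X$.

\begin{thebibliography}{99}

\bibitem{AA} G.~Alberti and L.~Ambrosio, A geometrical approach to monotone
functions in $\R^n$, \emph{Math. Z.} 230 (1999), 259--316.

\bibitem{AP} F.~\'Alvarez and J.~Peypouquet, Asymptotic almost-equivalence of
Lipschitz evolution systems in Banach spaces, \emph{Nonlinear Anal.} 73 (2010),
3018--3033.

\bibitem{AS} I.~Anagnostides and T.~Sandholm, Convergence of $\log(1/\epsilon)$ for
gradient-based algorithms in zero-sum games without the condition number: a
smoothed analysis, arXiv:2410.21636, 2024.

\bibitem{ADS} F.~Areces, J.~C. Duchi, and M.~Sommers, Random tilts to find
stationary points in stochastic convex optimization, arXiv:2609.17798, 2026.

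\bibitem{ABGR} F.~Atenas, L.~Brice\~no-Arias, P.~Guerrero, and F.~Rold\'an,
Primal-dual line search for splitting algorithms beyond Lipschitz continuity,
arXiv:2611.37894, 2026.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BL} H.~Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes,
\emph{Israel J. Math.} 29 (1978), 329--345.

\bibitem{BD} L.~M. Brice\~no-Arias and D.~Davis, Forward-backward-half forward
algorithm for solving monotone inclusions, \emph{SIAM J. Optim.} 28 (2018),
2839--2871.

\bibitem{BR} L.~M. Brice\~no-Arias and F.~Rold\'an, Four operator splitting via a
forward-backward-half-forward algorithm with line search, arXiv preprint, May 2022.

\bibitem{CDM} G.~Carlier, A.~Delalande, and Q.~M\'erigot, Quantitative stability of
the pushforward operation by an optimal transport map, arXiv:2401.01088, 2024.

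\bibitem{CC} D.~Cortild and C.~Cartis, From worst-case to smoothed complexity in
continuous optimization, arXiv:2611.14282, 2026.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas, On the Douglas--Rachford splitting
method and the proximal point algorithm for maximal monotone operators,
\emph{Math. Program.} 55 (1992), 293--318.

\bibitem{McMullen} P.~McMullen, Inequalities between intrinsic volumes,
\emph{Monatsh. Math.} 111 (1991), 47--53.

\bibitem{Mignot} F.~Mignot, Contr\^ole dans les in\'equations variationelles
elliptiques, \emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter, On the complexity of the hybrid
proximal extragradient method for the iterates and the ergodic mean,
\emph{SIAM J. Optim.} 20 (2010), 2755--2787.

\bibitem{MR} F.~Mu\~noz Garc\'ia and F.~Rold\'an, Forward-reflected-backward
algorithm with linesearch, arXiv:2607.20113, 2026.

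\bibitem{Rock70} R.~T. Rockafellar, On the maximality of sums of nonlinear monotone
operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\bibitem{Rock70b} R.~T. Rockafellar, Monotone operators associated with
saddle-functions and minimax problems, \emph{Proc. Sympos. Pure Math.} 18, Part~1
(1970), 241--250.

\bibitem{Rock76} R.~T. Rockafellar, Monotone operators and the proximal point
algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal monotone
operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why
the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004),
385--463.

\bibitem{Tseng} P.~Tseng, A modified forward-backward splitting method for maximal
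monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Vitale} R.~A. Vitale, The Wills functional and Gaussian processes,
\emph{Ann. Probab.} 24 (1996), 2172--2178.

\bibitem{Xiong} Z.~Xiong, High-probability polynomial-time complexity of restarted
PDHG for linear programming, arXiv:2501.00728, 2025.

\end{thebibliography}

\end{document}
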